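\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\V}{\mathsf{V}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\env}{\mathsf{env}}
\newcommand{\clo}{\mathsf{clo}}
\newcommand{\md}{\mathsf{mod}}
\newcommand{\ant}{\mathsf{ant}}
\newcommand{\con}{\mathsf{con}}
\newcommand{\base}{\mathsf{base}}
\newcommand{\trim}{\mathsf{trim}}
\newcommand{\reduce}{\mathsf{reduce}}
\newcommand{\restart}{\mathsf{restart}}
\newcommand{\MQ}{\mathsf{MQ}_\varphi}
\newcommand{\EQ}{\mathsf{EQ}_\varphi}
\newcommand{\HEQ}{\mathsf{EQ}^{\mathrm{Horn}}_\varphi}

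\title{Learning Horn Envelopes via Queries\\ with Many Non-Horn Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact learning of the Horn envelope of an arbitrary Boolean formula from membership and equivalence queries. Let $n$ be the number of variables, $m$ the size of the envelope, and $k$ the number of models of the envelope that falsify the formula. Blum, Koudijs, Ozaki and Touileb learn the envelope with $O(n(m+k))$ equivalence queries and $O(n(m+k)^2)$ membership queries. We improve their theorem in two directions. First, we learn the envelope in time polynomial in $n$, $m$ and a parameter that is at most $(n+1)k+1$ and can be constant when $k$ is exponential. This covers Horn formulas conjoined with a monotone DNF, or with $O(\log n)$ clauses that have boundedly many positive literals. Second, we give a learner that asks $O(\Lambda)$ equivalence queries and $O(\Lambda^2)$ membership queries, where $\Lambda=k+m^2n^2\log^2(mn)$. For large $k$ this saves a factor $n$ in both counts. We also prove that more than $k$ equivalence queries can be necessary, even with exponentially many membership queries. In particular, no learner is polynomial in $n$ and $m$ alone.
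\end{abstract}

\section{Introduction}

One way to understand a black box classifier is to list the Horn rules that it obeys. Angluin's exact learning model~\cite{Angluin} makes this task precise. The classifier is an unknown Boolean formula $\varphi$. The learner may ask for the label of an example (a \emph{membership query}), or submit a hypothesis and receive either approval or a counterexample (an \emph{equivalence query}). The Horn rules obeyed by $\varphi$ form its \emph{Horn envelope}.

If $\varphi$ is itself Horn, the algorithm of Angluin, Frazier and Pitt~\cite{AFP} solves the problem in polynomial time. Blum, Koudijs, Ozaki and Touileb~\cite{BKOT}, motivated by rule extraction from language models, extended it to arbitrary targets. Suppose that there are $n$ variables, that the envelope has $m$ rules, and that there are $k$ \emph{non-Horn examples}, that is, negative examples which satisfy the envelope. Their main theorem gives
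\begin{equation}\label{eq:old}
O\bigl(n(m+k)\bigr)\text{ equivalence queries and }O\bigl(n(m+k)^2\bigr)\text{ membership queries.}
\end{equation}
(We quote the second bound in the sharper form obtained in their proof.)

There are \textbf{two obstacles} to using this theorem on targets that are not very close to Horn. The \textbf{first} is that one non-Horn clause can make $k$ exponential. For instance, $\neg a\wedge(b\vee c)$, viewed as a formula over $n$ variables, has $k=2^{n-3}$. The \textbf{second} is that each non-Horn example is charged as much as a rule of the envelope, namely about $n$ counterexamples, although it concerns the label of a single point.

\paragraph{Our contribution}
We address both obstacles with deterministic algorithms that use the oracles of~\cite{BKOT} and need no information about the target.
\begin{enumerate}
\item We replace $k$ by the \emph{scaffold size} $s(\varphi)$, and learn the envelope in time polynomial in $n$, $m$ and $s(\varphi)$ (Theorem~\ref{thm:scaffold}). We always have $s(\varphi)\le(n+1)k+1$, so every polynomial case of~\eqref{eq:old} is included. The formula above has $s(\varphi)\le3$. Among the new polynomial cases are Horn formulas conjoined with a monotone DNF, or with $O(\log n)$ clauses that have $O(1)$ positive literals each.
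\item We learn the envelope with
\[
O\bigl(k+m^2n^2\log^2(mn)\bigr)
\]
equivalence queries, and a number of membership queries bounded by the square of this expression (Theorem~\ref{thm:additive}). Once $k\ge m^2n^2\log^2(mn)$, the bounds $O(nk)$ and $O(nk^2)$ in~\eqref{eq:old} become $O(k)$ and $O(k^2)$.
\item We prove that the term $k$ in the number of equivalence queries is necessary, even for randomized learners with unlimited computing power and $2^{n/4}$ membership queries (Theorem~\ref{thm:lower}).
\end{enumerate}

\paragraph{Scope}
Our hypotheses are propositional formulas of polynomial size, as the model allows, whereas those of~\cite{BKOT} are CNFs. The output is the same canonical Horn formula. To obtain it we ask some further equivalence queries after the first ``yes''; Theorem~\ref{thm:additive} counts these too. For small $k$ the bounds~\eqref{eq:old} remain better than ours, and we do not claim that our numbers of membership queries are optimal.

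\smallskip
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} contains the two algorithms and the lower bound. Section~\ref{sec:conclusion} lists some open questions.

\section{Related Work}\label{sec:related}

We first discuss work on Horn formulas, and then the work on other classes from which we borrow ideas.

\subsection{Learning Horn Formulas and Envelopes}

Arias and Balc\'azar~\cite{AB} showed that the algorithm of~\cite{AFP} outputs the canonical basis of Guigues and Duquenne~\cite{GD}. Allowing two positive literals in every clause makes learning as hard as it is for arbitrary CNFs~\cite{Frazier}. Hermo and Ozaki~\cite{HO} study a learnable class close to this boundary. Our first algorithm approaches the boundary by limiting the number of non-Horn clauses.

Envelopes of explicitly given sets of models were studied by Dechter and Pearl~\cite{DP} and by Kautz, Kearns and Selman~\cite{KKS}. Babin~\cite{Babin} recently showed that their canonical bases cannot be computed in output-polynomial time unless $\mathrm{P}=\mathrm{NP}$. Borchmann, Hanika and Obiedkov~\cite{BHO} learn envelopes approximately, with an oracle that decides entailment of rules. For exact learning with the oracles considered here, we know of no improvement on~\eqref{eq:old}. The hardness argument in~\cite{BKOT} is a reduction from learning CNFs, while our lower bound is unconditional.

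Like~\cite{AFP,AB,BKOT}, we obtain antecedents by intersecting negative examples and consequents by intersecting positive ones. Unlike those algorithms, ours first intersect each counterexample with stored \emph{positive} examples, and then combine only negative examples with the same consequent. This replaces the ordered list of~\cite{AFP}.

\subsection{Monotone Functions, Exceptions and Errors}

Takimoto, Sakai and Maruoka~\cite{TSM} and Bshouty~\cite{Bshouty} learn Boolean combinations of a few monotone DNFs. Bshouty's analysis confines the stored examples to unions of terms, one from each of some of the DNFs, and scaffolds abstract this idea. His algorithm walks through the immediate predecessors in a known lattice. Here the lattice consists of the models of an unknown Horn formula, which must be learnt at the same time. Corollary~\ref{cor:classes} shows that Horn formulas and his polynomial classes of Boolean functions remain learnable when conjoined.

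Non-Horn examples can also be seen as exceptions to the envelope, or as persistent errors of the oracles. Such models were studied by Angluin, Kri\c{k}is, Sloan and Tur\'an~\cite{AKST}, and general reductions to error-free learning appear in~\cite{BBK,BB}. Their cost is polynomial in the number of errors. To our knowledge, they do not give a constant number of equivalence queries per error. Minimizing equivalence queries while allowing polynomially many membership queries is the subject of~\cite{BGHM}. Our second algorithm uses the doubling and elimination steps of Littlestone's Winnow~\cite{Littlestone}, with features that are created during the run, as in~\cite{ABlum}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Propositional Logic}

Let $\V$ be a set of $n\ge2$ variables. An \emph{example} is a subset of $\V$, read as the set of true variables. We write $\md(\varphi)$ for the set of examples that satisfy a formula $\varphi$, and $[g,y]$ for $\{z\mid g\subseteq z\subseteq y\}$. Logarithms have base $2$.

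We treat $\bot$ as an extra symbol that belongs to no example. A \emph{metarule} $h$ is an expression $P\to Q$ with $\ant(h)=P\subseteq\V$ and $\con(h)=Q\subseteq\V\cup\{\bot\}$. An example $x$ \emph{falsifies} $h$ if $P\subseteq x$ and $Q\not\subseteq x$. A \emph{Horn formula} is a set of metarules, read as a conjunction. Two facts are immediate from the definition, and we use them freely.
\begin{itemize}
\item If $x$ falsifies $h$ and $\ant(h)\subseteq y$, then $x\cap y$ falsifies $h$.
\item If $x\cap y$ falsifies $h$, then $x$ or $y$ falsifies $h$.
\end{itemize}
Let $\clo(M)$ be the closure of a set $M$ of examples under intersection. The sets of models of Horn formulas are exactly the sets closed under intersection (see~\cite{DP}). Each has a canonical representation with the fewest metarules, its \emph{Duquenne--Guigues basis}~\cite{GD,AB}. The \emph{Horn envelope} $\env(\varphi)$ is this basis for $\clo(\md(\varphi))$.

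\subsection{Learning via Queries}

Fix a target $\varphi$. The \emph{label} of an example is \emph{positive} if it satisfies $\varphi$ and \emph{negative} otherwise. Put
\[
C=\clo(\md(\varphi)),\qquad K=C\setminus\md(\varphi),\qquad k=|K|,\qquad m=\max\{1,|\env(\varphi)|\}.
\]
The oracle $\MQ$ returns labels. Given a formula $\psi$, the oracle $\HEQ$ answers ``yes'' if $\env(\psi)\equiv\env(\varphi)$. Otherwise it returns an arbitrary example on which $\psi$ and $\varphi$ differ. The ordinary oracle $\EQ$ is the same, except that it answers ``yes'' only if $\psi\equiv\varphi$. Equivalence queries go to $\HEQ$ unless we say otherwise. Our algorithms obtain labels from $\MQ$ when they need them, and never repeat a membership query.

\begin{proposition}[\cite{AFP,AB}]\label{prop:afp}
Suppose a Horn formula has a Duquenne--Guigues basis with at most $m$ metarules. This basis can be learnt in polynomial time with $O(m^2n)$ membership queries and $O(mn)$ ordinary equivalence queries, all of whose hypotheses are Horn.
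\end{proposition}

The next lemma shows that it suffices to obtain a single ``yes''.

\begin{lemma}\label{lem:recover}
Given $\psi$ with $\env(\psi)\equiv\env(\varphi)$, one can compute $\env(\varphi)$ with $O(m^2n+mn^2)$ queries to $\HEQ$, in time polynomial in $n$, $m$ and the size of $\psi$.
\end{lemma}
\begin{proof}
We run the learner of Proposition~\ref{prop:afp} with target $\env(\varphi)$. To decide whether $x\in C$, submit a formula with models $\md(\psi)\cup\{x\}$. The answer is ``yes'' exactly when $x\in C$.

Now suppose the learner proposes a Horn formula $\Hc$. Number the examples $0,\dots,2^n-1$ by their binary codes. Let $\theta_i$ agree with $\Hc$ on the examples numbered below $i$, and with $\psi$ on the others. It has a formula of polynomial size. The answer for $\theta_0$ is ``yes''. If the answer for $\theta_{2^n}$ is also ``yes'', then $\Hc\equiv\env(\varphi)$. Otherwise $n$ steps of bisection find an $i$ such that $\theta_i$ receives ``yes'' and $\theta_{i+1}$ does not. These formulas differ exactly on the example $x$ numbered $i$. If $x\models\psi$, then $x\in C\setminus\md(\Hc)$. If not, then $x\models\Hc$, and $x\notin C$ because adding $x$ to $\md(\theta_i)$ changes its closure. In both cases $x$ is a counterexample to $\Hc\equiv\env(\varphi)$.
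\end{proof}

Both algorithms keep a growing set $E^+$ of positive examples. For an example $y$ put
\[
y^*=\bigcap\{p\in E^+\mid y\subseteq p\},
\]
with $y^*=\V\cup\{\bot\}$ if there is no such $p$. Thus $y\subseteq y^*$, the map $y\mapsto y^*$ is monotone, and $y^*$ can only shrink as $E^+$ grows. A \emph{trace} of $x$ is an example $x\cap p_1\cap\dots\cap p_j$ with $j\ge0$ and all $p_i\in E^+$.

\begin{lemma}\label{lem:star}
(a) If $g\subseteq y\subseteq g^*$, then $y^*=g^*$.
(b) If $y=y^*$, then $y\in C$.
(c) If $y$ is a trace of $x$ and $y^*\subseteq x$, then $y=y^*$.
\end{lemma}
\begin{proof}
In (a), the same members of $E^+$ contain $g$ and $y$. In (b), $y$ is an intersection of positive examples. In (c), each $p_i$ used in the trace contains $y$ and hence $y^*$, so $y^*\subseteq y$.
\end{proof}

\section{Learning the Horn Envelope}\label{sec:main}

We first define the parameter that replaces $k$ and give an algorithm for it. We then turn to the number of queries as a function of $k$ itself. A \emph{round} is one iteration of the main loop of an algorithm.

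\subsection{Scaffolds}

\begin{definition}[Scaffold]\label{def:scaffold}
Let $\Hc$ be a Horn formula with $\varphi\models\Hc$. A \emph{scaffold of $\varphi$ over $\Hc$} is a set $J$ of examples that contains $\emptyset$ and has the following property. For every $a\in J$ and every $x\in\md(\Hc)$ with $a\subseteq x$, there is $a'\in J\cap[a,x]$ such that $\varphi$ is constant on $[a',x]\cap\md(\Hc)$. The \emph{scaffold size} $s(\varphi)$ is the least size of a scaffold over $\env(\varphi)$.
\end{definition}

Informally, a scaffold records where the label changes as one moves upwards through the models of $\Hc$. A scaffold over any $\Hc$ is also one over $\env(\varphi)$, since $C\subseteq\md(\Hc)$. Horn formulas have $s(\varphi)=1$.

\begin{proposition}\label{prop:scaffold}
Let $\varphi\equiv\Hc\wedge F(\xi_1,\dots,\xi_t)$, where $\Hc$ is Horn and $F$ is any Boolean function. Suppose that for each $i$ one of the following holds:
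\begin{enumerate}
\item $\xi_i$ is a clause with $j$ positive literals, and $s_i=j+2$;
\item $\xi_i$ is a monotone DNF with $j$ terms, and $s_i=j+1$;
\item $\xi_i$ is a formula with $j$ models, and $s_i=(n+1)j+1$.
\end{enumerate}
Then $\varphi$ has a scaffold over $\Hc$ of size at most $s_1\cdots s_t$. In particular, $s(\varphi)\le(n+1)k+1$ for every $\varphi$.
\end{proposition}
\begin{proof}
We first give a scaffold $J_i$ of $\xi_i$ over the empty Horn formula, with $|J_i|\le s_i$. In each case, given $a\in J_i$ and $x\supseteq a$, we name the required $a'$.
\begin{enumerate}
\item For $\xi_i=\bigwedge P\to\bigvee Q$, let $J_i$ consist of $\emptyset$, $P$, and the sets $P\cup\{q\}$ with $q\in Q$. If $P\not\subseteq x$ or $a\notin\{\emptyset,P\}$, take $a'=a$. Otherwise take $a'=P\cup\{q\}$ for some $q\in Q\cap x$, or $a'=P$ if there is no such $q$.
\item Let $J_i$ consist of $\emptyset$ and the terms. If $a=\emptyset$ and $x$ contains a term, let $a'$ be such a term. Otherwise take $a'=a$.
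\item Let $J_i$ consist of $\emptyset$, the models $y$ of $\xi_i$, and their extensions $y\cup\{q\}$. If $x$ is a model, take $a'=x$. If $[a,x]$ contains no model, take $a'=a$. Otherwise take $a'=y\cup\{q\}$, where $y$ is a maximal model in $[a,x]$ and $q\in x\setminus y$.
\end{enumerate}
Let $J=\{a_1\cup\dots\cup a_t\mid a_i\in J_i\}$. If $\bigcup_i a_i\subseteq x$, choose $a_i'$ for each $a_i$ as above. Every $\xi_i$ is constant on $[\bigcup_i a_i',x]$, so $J$ is a scaffold of $\varphi$ over $\Hc$. For the last statement, write $\varphi\equiv\env(\varphi)\wedge\neg\xi$ with $\md(\xi)=K$.
\end{proof}

\subsection{An Algorithm for Small Scaffolds}

Besides $E^+$, Algorithm~\ref{alg:one} keeps a set $S$ of examples called \emph{seeds}, and a set $U_b$ of negative examples for each $b\in S\cup\{\emptyset\}$. The set $U_b$ is empty when it is created. Let $\base(x)$ be a seed of largest size contained in $x$, with ties broken in a fixed order, or $\emptyset$ if $x$ contains no seed. We say that $x$ is \emph{blocked} if $\base(x)$ is a seed and is negative. The hypothesis $\psi$ accepts $x$ exactly when $x$ is not blocked and satisfies $u\to u^*$ for all $u\in\bigcup_bU_b$.

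An example $y$ is \emph{$b$-tight} if $b\subseteq y$ and, for every $p\in E^+$ with $b\subseteq p$ and $y\not\subseteq p$, the examples $y$ and $y\cap p$ have different labels. Given $x\supseteq b$, the procedure $\trim_b(x)$ starts with $y=x$ and replaces $y$ by $y\cap p$ as long as some $p$ violates this condition. It returns a $b$-tight trace of $x$ with the same label as $x$, using at most $(n+1)|E^+|$ membership queries.

The instruction $\restart(X)$ adds $X$ to $E^+$ and empties $S$ and all sets $U_b$. Restarts divide the run into \emph{phases}, during each of which $E^+$ is fixed.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Scaffold Learner}\label{alg:one}
$E^+:=\emptyset$, \quad $S:=\emptyset$, \quad $U_\emptyset:=\emptyset$\;
\While{$\HEQ(\psi)=(\mathrm{no},x)$}{
 $b:=\base(x)$, \quad $y:=\trim_b(x)$\;
 \lIf{$x$ falsifies $u\to u^*$ for some $u\in\bigcup_{b'}U_{b'}$}{$\restart(\{x\})$}
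 \lElseIf{$y=y^*$}{add $y$ to $S$}
 \lElseIf{$x$ is positive}{$\restart(\{y\})$}
 \Else{
  among the $u\in U_b\cup\{y\}$ with $u^*=y^*$ and $y\cap u$ negative, choose one that minimizes $|y\cap u|$, and put $w:=y\cap u$\;
  \eIf{some $p\in E^+$ has $b\subseteq p$, $y\not\subseteq p$ and $w\cap p$ negative\label{ln:test}}{
   $z:=\trim_b(w\cap p)$\;
   \leIf{$z=z^*$}{add $z$ to $S$}{$\restart(\{y\cap p,\ u\cap p\})$}
  }{add $w$ to $U_b$\;}
 }
}
\Return $\psi$\;
\end{algorithm}

\begin{lemma}\label{lem:tight}
When $w$ is added to $U_b$, it is $b$-tight and $w^*=y^*$. Every example added to $E^+$ is positive.
\end{lemma}
\begin{proof}
By induction, members of $U_b$ contain $b$, so $b\subseteq w$. If $w$ is added, the test in Line~\ref{ln:test} failed. Hence every $p\in E^+$ with $b\subseteq p$ and $w\cap p$ negative contains $y$. So $w$ is $b$-tight. Applying this to the $p$ that contain $w$ gives $w^*=y^*$.

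For the second statement, only the last restart needs an argument. There $y\not\subseteq p$, and $u\not\subseteq p$ because $u^*=y^*$. Both $y$ and $u$ are negative and $b$-tight, so $y\cap p$ and $u\cap p$ are positive.
\end{proof}

For the analysis, fix a Horn consequence $\Hc$ of $\varphi$ with at most $r$ metarules, where $r\ge1$, and a scaffold $J$ over $\Hc$ of size $s$. The algorithm knows neither. For $a\in J$ put
\[
G_a=J\cup\{a\cup\ant(h)\mid h\in\Hc\},\qquad G=\bigcup_{a\in J}G_a.
\]
Then $|G_a|\le s+r$ and $|G|\le s(r+1)$. The main point is that $E^+$ cannot distinguish a tight example from some member of $G$.

\begin{lemma}\label{lem:anchor}
Let $a\in J$ and $a\subseteq b\subseteq a^*$, and let $y$ be $b$-tight. There is $g\in G_a$, called an \emph{anchor} of $y$, such that
(a) $g\subseteq y$ and $g^*=y^*$;
(b) if $y$ is negative, so is every member of $[g,y]$; and
(c) if $y\models\Hc$, then $g\in J$.
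\end{lemma}
\begin{proof}
If $y\models\Hc$, choose $g\in J\cap[a,y]$ with $\varphi$ constant on $[g,y]\cap\md(\Hc)$. Otherwise $y$ falsifies some $h\in\Hc$. We then take $g=a\cup\ant(h)$, and all of $[g,y]$ falsifies $h$. Since examples outside $\md(\Hc)$ are negative, (b) and (c) hold.

Let $p\in E^+$ contain $g$. Then $p\supseteq a^*\supseteq b$. The example $y\cap p$ lies in $[g,y]$, and it satisfies $\Hc$ if $y$ does. So it has the label of $y$, and tightness gives $y\subseteq p$. Thus $y\subseteq g^*$, and (a) follows from Lemma~\ref{lem:star}(a).
\end{proof}

\begin{lemma}\label{lem:seeds}
Every seed equals $a^*$ for some $a\in J$. At most $s$ rounds of a phase add a seed.
\end{lemma}
\begin{proof}
Suppose a round adds $e$, which is $y$ or $z$, to $S$. By induction there is $a\in J$ with $a\subseteq b\subseteq a^*$; for $b=\emptyset$ take $a=\emptyset$. The example $e$ is $b$-tight and $e=e^*$, so $e\in C\subseteq\md(\Hc)$. Lemma~\ref{lem:anchor} gives $e=g^*$ with $g\in J$. In particular $|S|\le s$.

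It remains to check that $e$ is new. We have $b\subseteq e\subseteq x$, and $e$ has the label of $x$. If $e$ were already a seed, then $e=b$ by the choice of $\base(x)$. So $x$ would be blocked exactly if it is negative. As $x$ satisfies all the metarules of $\psi$, it would be classified correctly, a contradiction.
\end{proof}

Consequently Lemma~\ref{lem:anchor} applies to every $b\in S\cup\{\emptyset\}$.

\begin{lemma}\label{lem:pool}
For each $b$, at most $(n+1)(s+r)$ rounds of a phase add an example to $U_b$.
\end{lemma}
\begin{proof}
Fix $a\in J$ with $a\subseteq b\subseteq a^*$, and choose an anchor in $G_a$ for each addition to $U_b$. Suppose $w$ is added, and an earlier member $w'$ has the same anchor $g$. It suffices to prove $|w|<|w'|$.

By Lemma~\ref{lem:tight}, $(w')^*=g^*=w^*=y^*$. Also $y\cap w'\in[g,w']$ is negative. Hence $w'$ was eligible as $u$, and $|w|\le|y\cap w'|$. Suppose that $w'\subseteq y$. Since $x$ contains $y$ and satisfies $w'\to(w')^*$, we get $y^*\subseteq x$. Lemma~\ref{lem:star}(c) then gives $y=y^*$, and the round would have added a seed. So $|y\cap w'|<|w'|$.
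\end{proof}

\begin{lemma}\label{lem:restarts}
There are at most $(n+1)s(r+1)$ restarts.
\end{lemma}
\begin{proof}
Each restart strictly shrinks $e^*$ for an example $e$ that, just before the restart, is $b'$-tight for some $b'\in S\cup\{\emptyset\}$. For $\restart(\{x\})$ take $e=u$, since $u\subseteq x$ and $u^*\not\subseteq x$. For $\restart(\{y\})$ take $e=y$, since $y^*\ne y$ before and $y^*=y$ after. For the third kind take $e=z$: it is the intersection of $y\cap p$, $u\cap p$ and members of $E^+$, so $z^*=z$ afterwards.

Let $g$ be an anchor of $e$. We have $g^*=e^*$ before the restart and $g^*\subseteq e^*$ after it. Hence $\sum_{g\in G}|g^*|$ strictly decreases. This sum is initially $(n+1)|G|$.
\end{proof}

\begin{theorem}\label{thm:scaffold}
The Horn envelope of any formula $\varphi$ can be learnt from $\MQ$ and $\HEQ$ in time polynomial in $n$, $m$ and $s(\varphi)$.

More precisely, suppose $\varphi$ has a scaffold of size $s$ over a Horn formula with at most $r$ metarules, $r\ge1$. Then Algorithm~\ref{alg:one} receives ``yes'' after $O(n^2s^2r(s+r))$ rounds, each with $O(n^2sr)$ membership queries. The same holds with $\EQ$ in place of $\HEQ$, in which case the output is equivalent to $\varphi$.
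\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:seeds} and~\ref{lem:pool}, a phase has at most $1+s+(s+1)(n+1)(s+r)$ rounds. By Lemma~\ref{lem:restarts} there are $O(nsr)$ phases, and $|E^+|=O(nsr)$. A round asks $O(n|E^+|+|U_b|)=O(n^2sr)$ membership queries. A formula for $\psi$ is built in polynomial time from $S$, $E^+$ and the sets $U_b$. The only property of counterexamples that we used is that $\psi$ misclassifies them, so the analysis applies to both oracles. For the first statement, take $\Hc=\env(\varphi)$ and finish with Lemma~\ref{lem:recover}.
\end{proof}

\begin{corollary}\label{cor:classes}
Let $\varphi\equiv\Hc\wedge\chi$, where $\Hc$ is Horn and $\chi$ is any Boolean combination of
\begin{itemize}
\item $O(1)$ arbitrary clauses;
\item $O(\log n)$ clauses with $O(1)$ positive literals each;
\item $O(1)$ monotone DNFs with at most $j$ terms each; and
\item $O(1)$ formulas with at most $j$ models each.
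\end{itemize}
Then $\env(\varphi)$ can be learnt in time polynomial in $n$, $m$ and $j$. With $\EQ$, the formula $\varphi$ itself can be learnt in time polynomial in $n$, $|\Hc|$ and $j$.
\end{corollary}
\begin{proof}
Proposition~\ref{prop:scaffold} gives a scaffold over $\Hc$, and hence over $\env(\varphi)$, of size polynomial in $n$ and $j$. Apply Theorem~\ref{thm:scaffold}.
\end{proof}

\subsection{An Algorithm with Few Equivalence Queries}

If $y\in K$, the oracle can refute the metarule $y\to y^*$ one variable at a time. To avoid paying for this, Algorithm~\ref{alg:two} responds to a refutation by \emph{retiring} one refuted antecedent. It may thereby retire an antecedent that is needed. We show that only few such errors matter, and repair them with weights.

The algorithm stores a set $Y$ of negative examples and a subset $Z\subseteq Y$ of retired ones. An example $y$ is
\begin{itemize}
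\item \emph{open} if it is negative, $y\notin Z$ and $y\ne y^*$;
\item \emph{reduced} if no $y\cap p$ with $p\in E^+$ is an open proper subset of $y$;
\item \emph{active} if it is reduced and belongs to $Y\setminus Z$.
\end{itemize}
The procedure $\reduce(x)$ starts with $y=x$ and makes passes through $E^+$. It replaces $y$ by $y\cap p$ whenever this is an open proper subset of $y$, and stops after a pass without changes. The result is a reduced trace of $x$.

The algorithm also keeps a list $\Rc$ of weighted metarules, in which repetitions are allowed. The consequent of an entry is fixed when the entry is appended. The hypothesis $\psi$ rejects $x$ exactly when
\begin{enumerate}
\item $x\in Y$; or
\item $x$ falsifies $y\to y^*$ for some active $y$; or
\item the entries of $\Rc$ that $x$ falsifies have total weight at least $1$.
\end{enumerate}
Finally, $U$ is a pool of negative examples that is emptied from time to time, and $N$ records all examples that have ever been in $U$.

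\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Weighted Envelope Learner}\label{alg:two}
let $E^+,Y,Z,U,N,\Rc$ be empty, and $t:=0$\;
\While{$\HEQ(\psi)=(\mathrm{no},x)$}{
 \eIf{$x$ is positive}{
  \lIf{$x$ falsifies $y\to y^*$ for some active $y$}{add one such $y$ to $Z$}
  delete the entries of $\Rc$ that $x$ falsifies, and add $x$ to $E^+$\;
 }{
  $t:=t+1$\;
  \lIf{$t$ is a square}{$U:=\emptyset$}
  double the weight of each entry of $\Rc$ that $x$ falsifies\;
  $v:=\reduce(x)$, and add $v$ to $Y$\;
  $D:=\{v\cap u\mid u\in U\cup\{v\},\ v\cap u\text{ is negative},\ (v\cap u)^*=v^*\}$\;
  \lIf{$D\not\subseteq N$}{add one member of $D\setminus N$ of least size to $N$}
  $U:=U\cup(D\cap N)$\;
  append to $\Rc$ the metarules $v\to\{q\}$ for $q\in(\V\cup\{\bot\})\setminus v$ and $u\to u^*$ for $u\in U$, each with weight $2^{-\lceil\log(n+1+t)\rceil}$\;
 }
}
\Return $\psi$\;
\end{algorithm}

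We call a round positive or negative according to its counterexample. For the analysis, fix a finite initial part of the run with $T$ negative rounds, and put
\[
\ell=\lceil\log(n+1+T)\rceil,\qquad \mu=m(n+1)(\ell+1).
\]
In this subsection $h$ always ranges over $\env(\varphi)$.

\begin{lemma}\label{lem:basic}
(a) There are at most $3T$ positive rounds.
(b) While an entry is in $\Rc$, at most $\ell$ negative counterexamples falsify it.
(c) At most $k$ negative rounds have $v\in K$.
\end{lemma}
\begin{proof}
(a) A negative counterexample is accepted by $\psi$, so doubling adds less than $1$ to the total weight. Since $|U|\le|N|\le t$, appending adds at most $1$. A positive counterexample is not in $Y$, so it either retires a new member of $Y$ or deletes weight at least $1$. The former happens at most $T$ times and the latter at most $2T$ times.

(b) After $\ell$ doublings the entry has weight at least $1$. From then on $\psi$ rejects every example that falsifies it.

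(c) The example $v$ is negative, and we show that it was not in $Y$ before. If $v=x$, this holds because $\psi$ accepts $x$. Otherwise $v$ is open and reduced. Had it been in $Y$, it would have been active, so $x$ would satisfy $v\to v^*$. Then $v=v^*$ by Lemma~\ref{lem:star}(c), although $v$ is open.
\end{proof}

Call an example $y$ \emph{clean} if $y\subseteq\ant(h)^*$ for every $h$ that it falsifies. For each such $h$ we then have $y^*=\ant(h)^*$. Members of $C$ are clean. An intersection of two clean examples is clean, because any $h$ that it falsifies is falsified by one of the two. We use the potential
\[
\Phi=\sum_{h}|\ant(h)^*|,
\]
which is at most $m(n+1)$ and never increases. Call a negative round \emph{spoilt} if $x$ has a trace in $Z\setminus C$.

\begin{lemma}\label{lem:spoilt}
At most $m(n+1)\ell$ rounds are spoilt. In every other negative round, $v$ is clean.
\end{lemma}
\begin{proof}
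We first claim that a reduced example $y$ that is not clean has a trace in $Z\setminus C$ other than itself. Indeed, $y$ falsifies some $h$, and some $p\in E^+$ contains $\ant(h)$ but not $y$. Then $y\cap p\subsetneq y$ falsifies $h$. It is therefore outside $C$, negative, and different from $(y\cap p)^*$. As it is not open, it is in $Z$. Applying the claim to $v$ proves the second statement.

Call $z\in Z\setminus C$ \emph{primitive} if it was clean when it was retired. It then had $z^*=\ant(h)^*$ for some $h$ that it falsifies. The positive example that retired $z$ contained $z$ but not $z^*$, so it decreased $\Phi$. A round retires at most one example. Hence there are at most $m(n+1)$ primitive examples.

Examples are reduced when they are retired. By the claim and induction on size, every member of $Z\setminus C$ has a primitive trace. So does the counterexample of every spoilt round.

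For each primitive $z$, fix an $h$ that it falsifies and some $q\in\con(h)\setminus z$. The metarule $z\to\{q\}$ was appended to $\Rc$ when $z$ entered $Y$. It is entailed by $\varphi$, so it is never deleted. If $z=x\cap p_1\cap\dots\cap p_j$ with all $p_i\in E^+$, then $x$ falsifies this metarule, because $z$ does and no $p_i$ does. By Lemma~\ref{lem:basic}(b), each primitive example accounts for at most $\ell$ spoilt rounds.
\end{proof}

The $j$-th \emph{epoch} starts with the negative round numbered $j^2$, and ends just before the one numbered $(j+1)^2$. There are at most $\sqrt T$ epochs, each with at most $3\sqrt T$ negative rounds. An epoch is \emph{good} if it has no spoilt round and $\Phi$ does not change during it. By Lemma~\ref{lem:spoilt}, at most $\mu$ epochs are not good.

\begin{lemma}\label{lem:epoch}
In all but at most $\mu$ negative rounds of a good epoch, either $v\in K$ or a new member of $K$ is added to $N$.
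\end{lemma}
\begin{proof}
During the epoch every $\ant(h)^*$ is constant, so clean examples stay clean. Every $v$ is clean and $U$ starts empty. Hence all members of $D$ and $U$ are clean.

Let $\sigma(h)$ be the least size of a member of $U$ that falsifies $h$, or $n+1$ if there is none. Whenever $\sigma(h)$ decreases, choose a member $e_h$ of $U$ that attains the new value. There are at most $m(n+1)$ such choices. The round in which $e_h$ is chosen appends $e_h\to e_h^*$ to $\Rc$, and $e_h^*=\ant(h)^*$. This entry survives the epoch, since a positive counterexample that falsifies it would decrease $\Phi$. By Lemma~\ref{lem:basic}(b), in all but $\mu$ negative rounds no $\sigma(h)$ decreases and $x$ satisfies $e_h\to\ant(h)^*$ for every current $e_h$. Consider such a round with $v\notin K$, so that $v\notin C$.

\smallskip
\noindent\emph{Claim.} If $\ant(h)\subseteq v$, $\ant(h)^*=v^*$ and $e_h$ exists, then $v\cap e_h\in D\setminus N$ and $|v\cap e_h|<\sigma(h)$.

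\smallskip
If $e_h\subseteq v$, then $e_h\subseteq x$ and so $v^*\subseteq x$. Lemma~\ref{lem:star}(c) and (b) would give $v\in C$. Thus $v\cap e_h$ is smaller than $e_h$. It falsifies $h$, and it lies between $\ant(h)$ and $v$, so $(v\cap e_h)^*=v^*$. Hence it is in $D$. If it were in $N$, it would enter $U$ and decrease $\sigma(h)$. This proves the claim.

\smallskip
Now $v$ falsifies some $h_0$, and $\ant(h_0)^*=v^*$ as $v$ is clean. If $e_{h_0}$ exists, the claim gives $D\not\subseteq N$. If it does not, then $v\in D\setminus N$, since otherwise $v$ would enter $U$ and decrease $\sigma(h_0)$. So a smallest member $y$ of $D\setminus N$ is added to $N$ and to $U$.

Suppose that $y$ falsifies some $h$. Then $\ant(h)\subseteq y\subseteq v$, and $\ant(h)^*=y^*=v^*$ as $y$ is clean. Since $\sigma(h)$ does not decrease, $e_h$ exists and $\sigma(h)\le|y|$. The claim now gives a member of $D\setminus N$ smaller than $y$, a contradiction. Hence the negative example $y$ is in $K$.
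\end{proof}

\begin{theorem}\label{thm:additive}
Let $\Lambda=k+m^2n^2\log^2(mn)$. The Horn envelope of any formula can be learnt with $O(\Lambda)$ equivalence queries and $O(\Lambda^2)$ membership queries, in time polynomial in $n$, $m$ and $k$.
\end{theorem}
\begin{proof}
We run Algorithm~\ref{alg:two} and then apply Lemma~\ref{lem:recover}. At most $k$ rounds have $v\in K$, and at most $k$ rounds add a member of $K$ to $N$. The epochs that are not good contain at most $3\mu\sqrt T$ negative rounds. Lemma~\ref{lem:epoch} therefore gives
\[
T\le2k+4\mu\sqrt T.
\]
So $T\le4k$ or $T\le64\mu^2$. As $\mu=O(mn\log(n+T))$, the latter implies $T=O(m^2n^2\log^2(mn))$. Thus $T=O(\Lambda)$ for every initial part of the run. By Lemma~\ref{lem:basic}(a), the algorithm stops after $O(\Lambda)$ rounds. Lemma~\ref{lem:recover} adds $O(m^2n+mn^2)=O(\Lambda)$ equivalence queries and no membership queries.

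We now count membership queries, using $|E^+|\le3T$. The sets $D$ require at most $T^2$ queries in total. To determine the active examples we only need the labels of the examples $y\cap p$ with $y\in Y$ and $p\in E^+$, of which there are at most $3T^2$. The queries made by $\reduce$ fall into three groups.
\begin{itemize}
\item Queries made while the current example $y$ is in $K$. They have the form $y\cap p$, so there are at most $3kT$ of them over the whole run.
\item Queries in spoilt rounds. A call makes at most $n+1$ passes, so there are at most $3T(n+1)\mu$ of them. This is $O(\Lambda^2)$, because $(n+1)\mu=O(mn^2\log\Lambda)=O(\Lambda)$.
\item Queries in the other rounds, made while $y\notin C$. We show that they occur only in the first two passes, so there are at most $6T^2$ of them.
\end{itemize}
Suppose that, in a round that is not spoilt, a step after the first pass replaces $y$ by $y\cap p\notin C$. Let $y'$ be the current example when $p$ was examined in the first pass. Then $y\cap p$ is a trace of $y'\cap p$, so $y'\cap p\notin C$. As the round is not spoilt, $y'\cap p\notin Z$, and so it is open. Thus the current example was contained in $p$ from the first pass on, a contradiction. Hence the second pass either changes nothing or moves into $C$, and traces of members of $C$ stay in $C$. This gives the bound for the third group.

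Finally, $\Rc$ has polynomially many entries, and each weight is an integer multiple of $2^{-\ell}$ smaller than $2$. The third condition in the definition of $\psi$ is therefore an unweighted threshold of polynomially many negated metarules, with repetitions. Threshold functions have formulas of polynomial size that can be constructed in polynomial time (see~\cite{Wegener}). All other steps are clearly polynomial.
\end{proof}

Alternating the rounds of this learner with those of the learner of~\cite{BKOT} gives $O(\min\{\Lambda,\,n(m+k)\})$ equivalence queries for all values of the parameters.

\subsection{Hardness of Learning the Horn Envelope}

We now show that the oracle can charge one equivalence query for each non-Horn example. It hides one rule of the envelope, and gives counterexamples that say nothing about this rule.

\begin{theorem}\label{thm:lower}
Let $n$ be even and sufficiently large, and let $1\le k\le2^{n/4}$. Consider a learner, possibly randomized, that asks at most $k$ equivalence queries and at most $2^{n/4}$ membership queries. There are a target with $m\le n/2+1$ and exactly $k$ non-Horn examples, and a valid way of answering the queries, for which the learner outputs the envelope with probability at most $5\cdot2^{-n/4}$.
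\end{theorem}
\begin{proof}
Put $d=n/2$ and $M=2^{d/2}$. Split the variables into $d$ pairs, and let $\Hc_0$ consist of the metarules $P\to\{\bot\}$, one for each pair $P$. Call an example \emph{full} if it contains exactly one variable from each pair. There are $3^{d-2}$ models of $\Hc_0$ that avoid the first two pairs. For large $d$ we have $3^{d-2}\ge k2^d$, so we can fix disjoint sets $B_1,\dots,B_k$ of such models, each of size $2^d$.

Choose a full example $w$ and examples $z_j\in B_j$, uniformly and independently. Let
\[
\md(\varphi)=\md(\Hc_0)\setminus\{w,z_1,\dots,z_k\}.
\]
Each $z_j$ is the intersection of any two full extensions that make opposite choices in all pairs that $z_j$ avoids. There are at least two disjoint such couples of extensions, so one of them does not involve $w$. Also, $w$ is the only model of $\Hc_0$ that contains $w$. Hence $\env(\varphi)$ is equivalent to $\Hc_w=\Hc_0\cup\{w\to\{\bot\}\}$, and $K=\{z_1,\dots,z_k\}$.

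If the $j$-th hypothesis does not receive ``yes'', the oracle returns the first misclassified member of $B_j$, in some fixed order. If there is none, it returns any counterexample.

Fix the random bits of the learner, and compare the real run with the following \emph{blind run}, which is cut off if it exceeds the query limits. After $j$ equivalence queries, membership queries are answered according to $\md(\Hc_0)\setminus\{z_1,\dots,z_j\}$. The $j$-th equivalence query is answered with the first misclassified member of $B_j$, or with $z_j$ if there is none. The two runs coincide and the output is wrong, unless one of the following happens in the blind run.
\begin{enumerate}
\item A membership query asks for $w$, or a hypothesis or the output has an envelope equivalent to $\Hc_w$. The blind run does not depend on $w$, and each query or output names at most one $w$. So this has probability at most $(M+k+1)2^{-d}$.
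\item For some $j$, a membership query asks for $z_j$ before the $j$-th equivalence query has been asked, or the $j$-th hypothesis rejects $z_j$ and no other member of $B_j$. Until that equivalence query is answered, the blind run does not depend on $z_j$. Let $M_j$ be the number of membership queries in $B_j$ during this part of the run. For each $j$ the probability is at most $(\mathbb{E}[M_j]+1)2^{-d}$. As $\sum_jM_j\le M$, the total is at most $(M+k)2^{-d}$.
\end{enumerate}
The probability of success is thus at most $(4M+1)2^{-d}\le5\cdot2^{-n/4}$. Averaging over the random bits and then fixing a suitable target proves the theorem.
\end{proof}

\begin{corollary}
No algorithm learns Horn envelopes with a number of queries polynomial in $n$ and $m$. Moreover, let $n$ be even and $n^5\le k\le2^{n/9}$, and consider the targets with $m\le n$ and $k$ non-Horn examples. For learners with at most $2^{n/4}$ membership queries, the optimal worst-case number of equivalence queries on these targets is $\Theta(k)$.
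\end{corollary}
\begin{proof}
For the first statement, take $k=\lfloor2^{n/4}\rfloor$ in Theorem~\ref{thm:lower}. In the range of the second, $\Lambda=O(k)$ and $\Lambda^2=o(2^{n/4})$. So the bounds of Theorems~\ref{thm:additive} and~\ref{thm:lower} match.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We showed that the Horn envelope can be learnt in polynomial time whenever the target has a small scaffold, even if it has exponentially many non-Horn examples. For arbitrary targets, we showed that a constant number of equivalence queries per non-Horn example suffices, up to an additive term that does not depend on $k$, and that one query per such example can be necessary.

Three questions remain open. Do $O(mn+k)$ equivalence queries suffice for all values of the parameters? Can our bounds be attained with CNF hypotheses? Is the conjunction of a Horn formula and a decision tree learnable in polynomial time?

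\end{document}
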